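# Information Preservation without Additivity: Hierarchies of Bayesian Decision Makers on Countable Domains

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lin and Kifer proved that, on a finite input domain, three axioms force a measure of information loss to be the expected error of a Bayesian decision maker. One of the three, *branching*, assumes that merging two outputs changes the measure by an additive term. We determine what happens without additivity and without finiteness.

On every countable input domain, a real-valued measure satisfies sufficiency, pointwise lower semicontinuity and a purely ordinal form of branching if and only if it is given by a *hierarchy* of Bayesian decision makers. Their errors may be unbounded below, and each one benefits from a sanitizer only if all lower ones benefit infinitely. For sanitizers with finitely many outputs, the measure is then either a rescaled average over outputs or a maximum over outputs.

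We also identify when one decision maker suffices. On finite domains, sufficiency, continuity and an arbitrary branching rule give a rescaled expected error. On infinite domains, both directions of the Lin–Kifer theorem fail, and both are restored when semicontinuity replaces continuity.

**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Statistical databases

**Keywords:** privacy; utility axioms; value of information; decision theory

## 1. INTRODUCTION

A data owner who has fixed a privacy definition must still choose among the sanitizing algorithms that satisfy it. A natural policy is to choose the one that preserves the most information. This requires a measure of information, and the measure needs a justification.

Lin and Kifer [17] gave an axiomatic justification. For finitely many possible datasets, they showed that the loss measures satisfying *sufficiency*, *continuity* and *branching* are exactly the expected errors of Bayesian decision makers. The axioms mention no prior, so the result is an argument for Bayesian methods.

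The argument leaves two questions open. Branching is an additive identity, so how much of the conclusion is due to the plus sign? And does the conclusion hold when datasets have unbounded size, so that the input domain is infinite? This paper answers both.

### 1.1 Measures That Branch without Adding

The idea behind branching is that the effect of distinguishing two outputs can be computed without inspecting the other outputs. Addition is only one way to do this.

**EXAMPLE 1.1.** *The dataset is one uniformly random bit. Let $\mu(M)$ be the supremum, over the outputs of a sanitizer $M$, of the posterior probability of the likelier value of the bit. Postprocessing cannot increase $\mu$. If an output is split in two, the new score is the maximum of the old score and the confidences given by the two new outputs.*

*Yet $\mu$ is not a function of any one decision maker's expected error. Let $M_p$ report the bit correctly with probability $p>1/2$. Running $M_p$ only with probability $t>0$, and otherwise reporting nothing, leaves the score at $p$, but it multiplies any decision maker's reduction in error by $t$. If $\mu$ were a function of that reduction, all $M_p$ with a finite positive reduction would have the same score. The $M_p$ would then have at most three scores in total.*

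### 1.2 Hierarchies of Decision Makers

We replace branching by a statement about order: splitting the same output in the same way in two sanitizers preserves the relation "at most as informative as". We replace continuity by semicontinuity: information cannot suddenly appear in a limit. On finite domains both new axioms are weaker than the ones they replace, and Example 1.1 satisfies them.

The resulting measures are still Bayesian, but they may involve an ordered family of decision makers. Averaging over outputs and taking the most revealing output are usually introduced as separate modelling choices. Here both follow from one set of axioms, which also determines every way of combining them.

### 1.3 Summary of Contributions

- On every countable domain, we characterize the measures satisfying sufficiency, semicontinuity and ordinal branching (Theorem 6.3, the main result).
- We show that both directions of the theorem of [17] fail on every infinite domain (Theorem 5.3). With semicontinuity in place of continuity, the equivalence holds on every countable domain, for actions with integrable errors (Theorem 6.5(i)).
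- On finite domains, we show that under sufficiency and continuity the branching rule may be an arbitrary function. The measure is still a rescaling of one decision maker's expected error (Theorem 6.5(iii)).

**Open problems.** We do not treat uncountable domains, or measures that fail semicontinuity. In particular, a description of all measures satisfying the three original axioms on an infinite domain remains open.

### 1.4 Outline

Section 2 covers related work, Section 3 fixes notation, and Section 4 states the axioms. Section 5 shows where the existing characterization stops. Section 6 gives the new characterizations, and Section 7 concludes. Proofs are in the appendix.

## 2. RELATED WORK

### 2.1 Utility axioms for statistical privacy

Sufficiency, continuity and branching are due to Kifer and Lin [15], who derived from them a representation as a sum over outputs. The Bayesian characterization is Theorem 6.2 of [17]. The journal version [18] studies two further axioms and again arrives at the expected error of a Bayesian decision maker. Our main proof cannot use the sum representation, because it is false under our axioms.

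### 2.2 Bayesian decision theory

Comparing experiments by postprocessing goes back to Blackwell [5], and measuring them by Bayes risk to DeGroot [7]; see also Torgersen [23]. Gilboa and Lehrer [11] characterize the value of information for partitions. For stochastic experiments with finitely many states, Azrieli and Lehrer [4] and Mensch [19] obtain representations by a single expectation from separability or independence conditions. Running an experiment only with some probability is the dilution operation of Pomatto, Strack and Tamuz [22].

The finite-state, finite-valued case of our Lemma B.2 belongs to this literature. We need infinitely many states and infinite values together, and obtain them by merging finite decision problems one at a time.

### 2.3 Averages, maxima and ordinal sums

In quantitative information flow, Alvim et al. [1] take either averaging or maximization over outputs as an axiom. Américo, Khouzani and Malacaria [2] allow rescaled averages, and Américo and Malacaria [3] construct a class that contains both kinds of measure. Kamatsuka and Yoshida [13] study generalized means. These works specify how outputs are aggregated, whereas we derive the aggregation rule.

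Layered representations have classical precedents. They include ordinal sums of semigroups [6, 20], composition laws for the information of events [14], and preferences over lotteries that combine a security level with expected utility [10, 12]. We borrow the idea of decomposing into layers. Within a layer we use the method of extensive measurement [16]. We know of no earlier result that characterizes measures on sanitizers from ordinal branching.

## 3. NOTATION AND TERMINOLOGY

The input domain $\mathbb I=\{D_1,D_2,\dots\}$ is finite or countably infinite. A *sanitizer* $M$ has a countable set of outputs. It is described by its *columns* $x_\omega\in[0,1]^{\mathbb I}$, where $x_\omega(D)=P[M(D)=\omega]$. Any family with $\sum_\omega x_\omega=\mathbf 1$ is allowed, and zero columns are ignored. We call $M$ *finite* if it has finitely many outputs. The sanitizer $\bot$ has one output, and $\mathrm{Id}$ outputs its input.

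A *measure* $\mu$ assigns a real number to each sanitizer. The corresponding loss measure is $-\mu$.

Write $N\preceq M$ if $N$ is a possibly randomized postprocessing of $M$. Two sanitizers are *equivalent* if this holds in both directions. Relabelling outputs and merging proportional columns are equivalences.

For $t_i\ge0$ with $\sum_i t_i\le1$, the *mixture* $t_1M_1\oplus\dots\oplus t_nM_n$ runs $M_i$ with probability $t_i$ and reports $i$ with the result. With the remaining probability it gives an *idle* output. Its *weight* is $\sum_i t_i$, and a mixture with one term is written $tM$. For mixtures $X,Z$ of total weight at most 1, $X\oplus Z$ contains the terms of both.

Up to equivalence, $sM\oplus tM=(s+t)M$, and $sX$ is $X$ with every coefficient multiplied by $s$. Increasing a coefficient, or moving a component up in $\preceq$, moves the mixture up in $\preceq$.

The *truncation* $M^{[k]}$ keeps the first $k$ outputs of $M$ and merges the others. Put
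$$d_D(M,N)=\sum_\omega\big|P[M(D)=\omega]-P[N(D)=\omega]\big|,\qquad d^*=\sup_D d_D .$$
We write $M_n\to M$ if $d_D(M_n,M)\to0$ for every $D$.

Finally, $\langle a,x\rangle=\sum_Da(D)x(D)$, the vector $\delta_D$ is the indicator of $D$, and $0\cdot\infty=0$.

## 4. UTILITY AXIOMS

The first three axioms are those of [15, 17]. Throughout, $x$ and $y$ are the columns of two outputs of $M$, and $\widetilde M$ is obtained by merging these outputs.

**AXIOM 4.1** (Sufficiency). *If $N\preceq M$ then $\mu(N)\le\mu(M)$.*

**AXIOM 4.2** (Continuity). *$\mu$ is continuous in the metric $d^*$.*

**AXIOM 4.3** (Branching). *$\mu(M)=\mu(\widetilde M)+G(x,y)$ for some function $G$.*

Our substitute for continuity is one-sided.

**AXIOM 4.4** (Semicontinuity). *If $M_n\to M$ then $\mu(M)\le\liminf_n\mu(M_n)$.*

On finite domains this follows from continuity. On infinite domains neither axiom implies the other, as the examples of Theorem 5.3 show. Axioms 4.1 and 4.4 together give
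$$\mu(M)=\sup_k\mu(M^{[k]})=\sup_{t<1}\mu(tM).\tag{1}$$

We use two weakenings of branching. In both, $N$ is any sanitizer that also has two outputs with columns $x$ and $y$, and $\widetilde N$ merges them.

**AXIOM 4.5** (Ordinal branching). *If $\mu(\widetilde M)\le\mu(\widetilde N)$ then $\mu(M)\le\mu(N)$.*

**AXIOM 4.6** (Recursivity). *If $\mu(\widetilde M)=\mu(\widetilde N)$ then $\mu(M)=\mu(N)$.*

Recursivity says that $\mu(M)=\Phi(\mu(\widetilde M),x,y)$ for an arbitrary function $\Phi$. Ordinal branching adds that $\Phi$ is nondecreasing in its first argument, on the values that occur. Thus Axiom 4.3 implies Axiom 4.5, which implies Axiom 4.6.

## 5. LIMITS OF THE EXISTING CHARACTERIZATION

### 5.1 Expected error of a Bayesian decision maker

**DEFINITION 5.1** (Decision maker, value). *A decision maker consists of a prior $P$ on $\mathbb I$, a nonempty set $\mathbb A$ of actions, and an error function $\mathcal E:\mathbb I\times\mathbb A\to\mathbb R$. Each $\mathcal E(\cdot,a)$ must be $P$-integrable, and $\inf_a\sum_DP(D)\mathcal E(D,a)$ must be finite. The expected error is*
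$$\mathcal L^{\rm BDT}(M)=\sum_\omega\inf_{a\in\mathbb A}\sum_DP(D)\,x_\omega(D)\,\mathcal E(D,a).$$
*The decision maker's value is the function $V(M)=\mathcal L^{\rm BDT}(\bot)-\mathcal L^{\rm BDT}(M)\in[0,\infty]$.*

If $\mathcal E$ is bounded below, then $V$ is finite. Otherwise $V(M)$ can be infinite, for instance when the decision maker can place bets of unlimited size and some output makes a bet favorable.

**THEOREM 5.2** (Lin and Kifer [17, Theorem 6.2]). *Let $\mathbb I$ be finite. A measure $\mu$ satisfies Axioms 4.1, 4.2 and 4.3 if and only if $-\mu=\mathcal L^{\rm BDT}$ for a decision maker whose error is bounded below.*

### 5.2 Infinite domains

The finiteness assumption cannot simply be deleted.

**THEOREM 5.3.** *Let $\mathbb I$ be infinite.*

*(i) Some measure $\mu$ satisfies Axioms 4.1, 4.2 and 4.3, although $-\mu$ is not the expected error of any decision maker.*

*(ii) Some decision maker with nonnegative errors has an expected error that violates Axiom 4.2.*

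The proof is in Appendix A.

## 6. AXIOMATICALLY DERIVED MEASURES

### 6.1 Hierarchies

Ordinal axioms cannot fix the units in which a value is reported, so we allow a change of scale.

**DEFINITION 6.1** (Scale). *A scale is a nondecreasing function $\phi:[0,\infty]\to[0,\infty)$ with $\phi(0)=0$ that is left-continuous on $(0,\infty]$ and has the following property: if $0<s<t$ and $\phi(s)=\phi(t)$, then $\phi(s)=\phi(\infty)$.*

A scale therefore increases strictly until, possibly, it becomes constant.

**DEFINITION 6.2** (Hierarchy). *A hierarchy is a family $(V_j,\phi_j)_{j\in J}$ of values and scales, indexed by a totally ordered set, such that for all $i<j$:*

*(H1) if $V_j(M)>0$ then $V_i(M)=\infty$;*

*(H2) $\phi_i(\infty)\le\phi_j(t)$ for every $t>0$.*

We can now state the main result. An empty supremum is $0$.

**THEOREM 6.3.** *Let $\mathbb I$ be finite or countably infinite. A measure $\mu$ satisfies Axioms 4.1 (sufficiency), 4.4 (semicontinuity) and 4.5 (ordinal branching) if and only if there is a hierarchy such that, for every sanitizer $M$,*
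$$\mu(M)=\mu(\bot)+\sup_{j\in J}\phi_j\big(V_j(M)\big).\tag{2}$$

The next statement makes the two aggregation rules explicit. It also shows that each strict utility requirement concerns just one decision maker.

**COROLLARY 6.4.** *Let $\mu$ be as in Theorem 6.3, and put $U=\mu-\mu(\bot)$.*

*(i) There is a function $q$ on bounded nonnegative vectors, with $q(tx)=q(x)$ for $t>0$ and $q(x+y)\le\max\{q(x),q(y)\}$, such that every finite $M$ falls into one of two cases. Either exactly one $j$ has $0<V_j(M)<\infty$, and $U(M)=\phi_j(V_j(M))$. Or no $j$ does, and $U(M)=\max_\omega q(x_\omega)$.*

*(ii) For each $c\ge0$ there are a value $V$ and a number $v\in[0,\infty)$ such that, for all $M$, $U(M)>c$ if and only if $V(M)>v$.*

Both results are proved in Appendix C, using the lemmas of Appendix B.

### 6.2 When one decision maker suffices

**THEOREM 6.5.** *Let $\mathbb I$ be finite or countably infinite, and let $\mu$ satisfy Axiom 4.1.*

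*(i) $\mu$ satisfies Axioms 4.3 and 4.4 if and only if $-\mu=\mathcal L^{\rm BDT}$ for a decision maker whose error is bounded below.*

*(ii) $\mu$ satisfies Axioms 4.4 and 4.6, with $t\mapsto\mu(tM)$ continuous on $[0,1]$ for every $M$, if and only if*
$$\mu=\mu(\bot)+\phi\circ V\tag{3}$$
*for a continuous scale $\phi$ and the value $V$ of a decision maker whose error is bounded below.*

*(iii) If $\mathbb I$ is finite, $\mu$ satisfies Axioms 4.2 and 4.6 if and only if it has the form described in (ii).*

The proof is in Appendix D. Part (i) contains the representation half of Theorem 5.2. Part (iii) shows that, in that theorem, additivity serves only to make the scale linear on the range of $V$.

### 6.3 Discussion

**Differential privacy is a hierarchy.** Let $\epsilon(M)\in[0,\infty]$ be the least $\epsilon$ for which $M$ is $\epsilon$-differentially private [8]. For $j\ge0$, consider a decision maker who chooses neighboring datasets $D,D'$ and a stake $s\ge0$, and whose prior-weighted gain on a column $x$ is $s\,(x(D)-e^jx(D'))$. The value is $\infty$ if $\epsilon(M)>j$ and $0$ otherwise. With $\phi_j=1-e^{-j}$ on $(0,\infty]$, the supremum in (2) equals $1-e^{-\epsilon(M)}$.

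**Several levels can average.** On two datasets, let $V_2(M)=\sum_\omega\max\{0,x_\omega(D_1)-2x_\omega(D_2)\}$. Let $V_1$ come from the gains
$$r\,(x(D_1)-x(D_2))+s\,(x(D_1)-2x(D_2)),\qquad r\in\{0,1\},\ s\ge0 .$$
For $v>0$ take $\phi_1(v)=\min\{v,1\}$ and $\phi_2(v)=1+\min\{v,1\}$. The resulting measure is the total variation distance between the two output distributions when $V_2(M)=0$. Otherwise it is $1+V_2(M)$.

**Recursivity does not suffice in Theorem 6.3.** On two datasets, let $\beta_1(M)\in\{0,1\}$ indicate whether some column has $x(D_1)>2x(D_2)$, and define $\beta_2$ symmetrically. The measure $\mu=\beta_1+2\beta_2$ satisfies Axioms 4.1 and 4.4. It is recursive, because $\mu(\widetilde M)$ determines both bits of $\widetilde M$, and these together with $x,y$ determine both bits of $M$.

Now let $M$ have columns $(\frac14,0)$ and $(\frac34,1)$, and let $N$ be its mirror image. Then $\mu(\frac12M)=1<2=\mu(\frac12N)$. Splitting the idle output of each into the two columns of $N$, halved, gives the scores $3$ and $2$. So Axiom 4.5 fails.

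## 7. CONCLUSIONS

The Bayesian description of information preservation needs neither an additive branching rule nor a finite domain. On countable domains, sufficiency, semicontinuity and ordinal branching characterize hierarchies of Bayesian decision makers. Additivity, or continuity in the probability of running a sanitizer, reduces the hierarchy to a single decision maker.

# APPENDIX

## A. PROOF OF THEOREM 5.3

**Proof of (i).** Define
$$\mu(M)=\inf_{F\text{ finite}}\ \sup_D\,P[M(D)\notin F].$$
This is 1-Lipschitz in $d^*$. It satisfies branching with $G=0$, since $F$ may be enlarged to contain the outputs involved in a merge.

For sufficiency, let $N$ be a postprocessing of $M$, let $F$ be finite, and let $\eta>0$. There is a finite set $F'$ that the postprocessing reaches with probability at least $1-\eta$ from each output of $M$ in $F$. Hence $P[N(D)\notin F']\le P[M(D)\notin F]+\eta$ for all $D$, and $\mu(N)\le\mu(M)$.

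We have $\mu(\mathrm{Id}^{[k]})=0$ and $\mu(\mathrm{Id})=1$. On the other hand, using one fixed action on the merged output shows that every decision maker has $\limsup_k\mathcal L^{\rm BDT}(\mathrm{Id}^{[k]})\le\mathcal L^{\rm BDT}(\mathrm{Id})$. So $-\mu\ne\mathcal L^{\rm BDT}$.

This argument needs only one action with integrable error. For errors bounded below, such an action exists whenever $\mathcal L^{\rm BDT}(\bot)<\infty$. The failure is therefore not caused by the integrability requirement in Definition 5.1.

**Proof of (ii).** Take a prior of full support and actions $a_1,a_2,\dots$ with $P(D)\mathcal E(D,a_i)=i\,\delta_{D_i}(D)$. A column $x$ contributes $\inf_i i\,x(D_i)$.

Let $M$ have columns $x$ and $\mathbf 1-x$, where $x(D_i)=1/(2i)$. Then $\mathcal L^{\rm BDT}(M)=1$. For $n\ge2$, obtain $M_n$ by changing $x(D_n)$ to $0$. Then $\mathcal L^{\rm BDT}(M_n)=1/2$, while $d^*(M_n,M)=1/n$. ∎

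## B. TWO LEMMAS ON VALUES

For nonempty $A\subseteq\ell_1(\mathbb I)$, put
$$g_A(x)=\sup_{a\in A}\langle a,x\rangle,\qquad V_A(M)=\sum_\omega g_A(x_\omega).$$
The sum is well defined in $(-\infty,\infty]$, because its terms dominate the absolutely summable terms $\langle a_0,x_\omega\rangle$ for any $a_0\in A$.

*The values are exactly the functions $V_A$ with $g_A(\mathbf 1)=0$.* Given a decision maker, use the vectors $D\mapsto P(D)(\mathcal L^{\rm BDT}(\bot)-\mathcal E(D,a))$. Given $A$, use a prior of full support and $\mathcal E(D,a)=-a(D)/P(D)$.

Call $V$ *linear* if $V(sM\oplus tN)=sV(M)+tV(N)$ whenever $s,t\ge0$ and $s+t\le1$.

**LEMMA B.1.** *Let $V$ be a value.*

*(i) $V$ is linear and satisfies the conditions of Axioms 4.1 and 4.4. In particular it satisfies (1).*

*(ii) $V(M)=V(\widetilde M)+\Delta(x,y)$ for a function $\Delta$ with values in $[0,\infty]$.*

*(iii) If $V(\mathrm{Id})<\infty$ and $\kappa\in\mathbb R$, then $\kappa-V$ is the expected error of a decision maker whose error is bounded below.*

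*Proof.* Write $V=V_A$, fix $a_0\in A$, and put $h=g_A-\langle a_0,\cdot\rangle\ge0$. Then
$$V(M)=\langle a_0,\mathbf 1\rangle+\sum_\omega h(x_\omega).$$
The function $h$ is a supremum of $\ell_1$ functionals. So it is positively homogeneous, countably subadditive on families with bounded sum, and lower semicontinuous under bounded pointwise convergence.

The first two properties give sufficiency. The third, with Fatou's lemma, gives semicontinuity. Linearity follows from the homogeneity of $g_A$ and $g_A(\mathbf 1)=0$.

For (ii), put $\Delta=h(x)+h(y)-h(x+y)$ if $h(x+y)<\infty$. Otherwise $V(M)=V(\widetilde M)=\infty$, and we put $\Delta=\infty$.

For (iii), let $m(D)=\sup_{a\in A}a(D)$. Since $m\ge a_0$ and $\sum_Dm(D)=V(\mathrm{Id})<\infty$, we have $m\in\ell_1$. With a prior of full support, the errors
$$\mathcal E(D,a)=\frac{m(D)-a(D)}{P(D)}+\kappa-V(\mathrm{Id})$$
are integrable and bounded below, and they give $\mathcal L^{\rm BDT}=\kappa-V$. ∎

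Let $K_k\subseteq\mathbb R^{k\times\mathbb I}$ be the set of sanitizers with outputs $1,\dots,k$. In the product topology it is compact, convex and metrizable, and its convergence is that of Section 3.

**LEMMA B.2.** *Let $V$ map finite sanitizers to $[0,\infty]$. Suppose that $V$ is linear, nondecreasing in $\preceq$, and lower semicontinuous on every $K_k$. Then $V$ is the restriction of a value.*

*Proof.* We use the following standard fact [9, Chapter I, Proposition 3.1]. A convex lower semicontinuous function from a Hausdorff locally convex space to $(-\infty,\infty]$, not identically $\infty$, is the supremum of its continuous affine minorants. On a product of real lines, the continuous linear functionals are the finitely supported ones.

Write $\delta=\delta_{D_1}$. Call a finite nonempty list $A$ of finitely supported vectors *admissible* if $V_A\le V$ on finite sanitizers. This is equivalent to
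$$\sum_{a\in A}\langle a,x_a\rangle\le V(M)\quad\text{for every }M=(x_a)_{a\in A}\text{ with outputs indexed by }A.\tag{4}$$
Necessity is clear. For the converse, replace each output of a finite sanitizer by a best vector in $A$. This postprocessing cannot increase $V$, and the left side of (4) for the result equals $V_A$ of the original.

We also use the identity $V_{A+z}=V_A+\langle z,\mathbf 1\rangle$.

**Part 1: $V$ is the supremum of countably many $V_B$ with $B$ admissible.**

A convex combination in $K_k$ is a postprocessing of the corresponding mixture, so $V$ is convex on $K_k$ (compare [21, Remark 1]). It vanishes on sanitizers that ignore their input. Extend it by $\infty$ outside $K_k$ and apply the standard fact.

On $K_k$, a minorant $c+\sum_i\langle a_i,x_i\rangle$ equals $\sum_i\langle a_i+c\delta,x_i\rangle$. By (4), the list $B=(a_i+c\delta)_i$ is admissible, and $V_B$ dominates the minorant on $K_k$. Thus $V=\sup_BV_B$ over admissible $B$.

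For rational $r$, the set $\{V>r\}\subseteq K_k$ is the union of the open sets $\{V_B>r\}$. Since $K_k$ is second countable, countably many of them suffice. Collect these lists over all $k$ and $r$.

**Part 2: If $A$ and $B$ are admissible and $\eta>0$, there is a finitely supported $z$ with $\langle z,\mathbf 1\rangle=0$ such that $(A\cup(B+z))-\eta\delta$ is admissible.**

Let $K$ be the set of sanitizers with outputs indexed by the disjoint union of $A$ and $B$. For $M\in K$ put
$$y(M)=\sum_{b\in B}x_b,\qquad H(M)=V(M)-\sum_{a\in A}\langle a,x_a\rangle-\sum_{b\in B}\langle b,x_b\rangle .$$

We claim that $H(M)\ge0$ whenever $y(M)=s\mathbf 1$. If $0<s<1$, then $M$ is equivalent to $(1-s)M_A\oplus sM_B$, where $M_A$ has columns $x_a/(1-s)$ and $M_B$ has columns $x_b/s$. Linearity and (4) give the claim. If $s\in\{0,1\}$, it follows from (4) directly.

Let $T(M)=y(M)-y(M)(D_1)\,\mathbf 1$, and for $u\in\mathbb R^{\mathbb I}$ define
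$$p(u)=\inf\{H(M):M\in K,\ T(M)=u\},$$
with $\inf\emptyset=\infty$. The function $p$ is convex and bounded below. By compactness, a finite infimum is attained. So each set $\{p\le r\}$ is the image under $T$ of the compact set $\{H\le r\}$, and $p$ is lower semicontinuous. The claim gives $p(0)\ge0$, and a sanitizer that ignores its input shows $p(0)<\infty$.

The standard fact now gives a finitely supported $z'$ with $p(u)\ge\langle z',u\rangle-\eta$ for all $u$. Put $z=z'-\langle z',\mathbf 1\rangle\delta$. Then $\langle z,\mathbf 1\rangle=0$, and for all $M\in K$,
$$H(M)\ge\langle z',T(M)\rangle-\eta=\langle z,y(M)\rangle-\eta .$$
This is (4) for the list $(A\cup(B+z))-\eta\delta$.

**Part 3: Merging all the lists.**

Enumerate the lists of Part 1 as $B_1,B_2,\dots$, with each appearing infinitely often. Put $A_1=B_1$, and use Part 2 to obtain admissible lists
$$A_{n+1}=\big(A_n\cup(B_{n+1}+z_n)\big)-2^{-n}\delta,\qquad\langle z_n,\mathbf 1\rangle=0 .$$
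The lists $C_n=A_n-2^{1-n}\delta$ are admissible, and
$$C_{n+1}=C_n\cup\big(B_{n+1}+z_n-2^{1-n}\delta\big).$$
Hence they increase, and $V_{B_{n+1}}-2^{1-n}\le V_{C_{n+1}}\le V$.

Let $C=\bigcup_nC_n$. On finite sanitizers, $V_C=\lim_nV_{C_n}=V$. In particular $g_C(\mathbf 1)=V(\bot)=0$, so $V_C$ is a value. ∎

## C. PROOF OF THEOREM 6.3 AND COROLLARY 6.4

Throughout, $U=\mu-\mu(\bot)$.

### C.1 Hierarchies satisfy the axioms

By Lemma B.1(i), and because scales are nondecreasing and left-continuous, every $\phi_j\circ V_j$ satisfies Axioms 4.1 and 4.4. So does their supremum.

For Axiom 4.5, suppose $U(\widetilde M)\le U(\widetilde N)$ and fix $j$. We show that $\phi_j(V_j(M))\le U(N)$. Put $t=V_j(\widetilde M)$ and $s=V_j(\widetilde N)$.

If $t\le s$, Lemma B.1(ii) gives $V_j(M)\le V_j(N)$, which suffices.

If $s<t$, choose $r\in(s,t)$. Since $s$ is finite, (H1) gives $V_k(\widetilde N)=0$ for all $k>j$. Together with (H2) this gives $U(\widetilde N)\le\phi_j(r)$. Therefore
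$$\phi_j(t)\le U(\widetilde M)\le U(\widetilde N)\le\phi_j(r).$$
By Definition 6.1, $\phi_j(\infty)=\phi_j(t)\le U(\widetilde N)\le U(N)$, which again suffices.

### C.2 The axioms produce a hierarchy

Assume Axioms 4.1, 4.4 and 4.5. Then $0\le U\le U(\mathrm{Id})$. All sanitizers in Parts 1–5 are finite.

**Part 1: Substitution and its consequences.**

Let $X,Y,Z$ be mixtures such that $X\oplus Z$ and $Y\oplus Z$ have weight at most 1. Then
$$U(X)\le U(Y)\ \Longrightarrow\ U(X\oplus Z)\le U(Y\oplus Z).\tag{S}$$
To see this, merge the non-idle columns of $Z$ two at a time, in the same order in $X\oplus Z$ and in $Y\oplus Z$. Their sum is a constant column, so the results are equivalent to $X$ and $Y$. Now undo the merges, applying Axiom 4.5 at each step. This is our only use of Axiom 4.5.

Define the *floor* of $M$ by
$$W(M)=\inf_{0<t\le1}U(tM)=\lim_{t\downarrow0}U(tM).$$
It is nondecreasing in $\preceq$, it is at most $U(M)$, and $W(tM)=W(M)$ for $t>0$. We record three consequences of (S).

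(a) *If $U(\frac1nM)\le U(\frac1nN)$, then $U(M)\le U(N)$.* Write $M$ as a mixture of $n$ copies of $\frac1nM$, and replace them one at a time.

(b) *If $0<s<t\le1$ and $U(sM)=U(tM)$, then $U(sM)=U(M)$.* By (S), $U(rM)\le U((r-t+s)M)$ for $r\in[t,1]$. Start at $r=1$ and repeat until the coefficient lies in $[s,t)$.

(c) *If $s,t>0$, then $W(sM\oplus tN)=\max\{W(M),W(N)\}$.* Monotonicity gives one inequality. For the other, (S) gives, for $\eta\le1/2$,
$$U(\eta(sM\oplus tN))\le U(\eta M\oplus\eta N)\le\max\{U(2\eta M),U(2\eta N)\}.$$
Let $\eta\downarrow0$.

**Part 2: A linear function for each graded level.**

Call a number $w$ *graded* if $w=W(R)<U(R)$ for some $R$. Fix such $w$ and $R$. Choose $t_0>0$ with $U(t_0R)<U(R)$, and replace $R$ by $t_0R$. By (b), the function $u(t)=U(tR)$ is then strictly increasing on $[0,1]$, and $u(t)\downarrow w$ as $t\downarrow0$.

Measure sanitizers against $R$ by
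$$\rho(X)=\inf\{t\in(0,1]:U(X)\le u(t)\},$$
with $\inf\emptyset=\infty$. This is a nondecreasing function of $U(X)$, and $\rho(tR)=t$.

Suppose $X$ and $Y$ each have weight at most $1/2$, and $\rho(X),\rho(Y)<1/2$. We claim that
$$\rho(X\oplus Y)=\rho(X)+\rho(Y).\tag{5}$$
For $s\in(\rho(X),\frac12]$ and $t\in(\rho(Y),\frac12]$, two uses of (S) give
$$U(X\oplus Y)\le U(sR\oplus Y)\le u(s+t).$$
This proves "$\le$". Next take $s\in\{0\}\cup(0,\rho(X))$ and $t\in\{0\}\cup(0,\rho(Y))$. Then $u(s)\le U(X)$ and $u(t)\le U(Y)$, so two uses of (S) give $u(s+t)\le U(X\oplus Y)$. Hence $s+t\le\rho(X\oplus Y)$, which proves "$\ge$".

Define
$$V_w(M)=\lim_{\eta\downarrow0}\rho(\eta M)/\eta .$$
The limit exists in $[0,\infty]$, as the following two cases show.

- If $W(M)\le w$, then $\rho(\eta M)\to0$. By (5), the map $\eta\mapsto\rho(\eta M)$ is additive on some interval $[0,\eta_0]$. It is nondecreasing, hence linear there, so the limit exists and is finite.
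- If $W(M)>w$, choose $t>0$ with $u(t)<W(M)$. Then $\rho(\eta M)\ge t$ for all $\eta>0$, so the limit is $\infty$.

The function $V_w$ is nondecreasing in $\preceq$, with $V_w(tM)=tV_w(M)$ and $V_w(R)=1$. It is linear: use (5) when both terms are finite, and monotonicity otherwise.

If $W(M)<w$, then $\rho(\eta M)=0$ for small $\eta$. We have therefore shown
$$V_w(M)=\infty\iff W(M)>w,\qquad\quad V_w(M)>0\ \Longrightarrow\ W(M)\ge w.\tag{6}$$

**Part 3: A value and a scale for each graded level.**

We first show that
$$U(M)\le U(N)\quad\text{if }\ V_w(M)<V_w(N)\ \text{ or }\ 0<V_w(M)=V_w(N)<\infty.\tag{7}$$
In the first case, $\rho(\frac1nM)<\rho(\frac1nN)$ for large $n$. So $U(\frac1nM)<U(\frac1nN)$, and (a) applies. In the second case, apply the first case to $tM$ for $t<1$ and use (1).

Comparing $M$ with $tR$ in (7) and letting $t\downarrow0$ gives
$$V_w(M)=0\ \Longrightarrow\ U(M)\le w.\tag{8}$$

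Let $0<v<\infty$, and fix $\eta\in(0,1]$ with $\eta v<1$. Then
$$V_w(M)\le v\iff U(\eta M)\le u(\eta v).$$
The forward implication is (7). If instead $V_w(M)>v$, choose $v'\in(v,V_w(M))$ with $\eta v'\le1$. Then (7) gives $U(\eta M)\ge u(\eta v')>u(\eta v)$.

By Axiom 4.4, the sets $\{V_w\le v\}$ are therefore closed in every $K_k$, and so is their intersection $\{V_w=0\}$. By Lemma B.2, $V_w$ extends to a value.

Put $\phi_w(0)=0$, and for $v\in(0,\infty]$ put
$$\phi_w(v)=\sup\{U(M):M\text{ finite},\ V_w(M)<v\}.$$
This function is bounded, nondecreasing and left-continuous. Testing with $tR$ shows that $\phi_w(v)>w$ for $v>0$. By (7) and (1),
$$\phi_w(V_w(M))\le U(M),\quad\text{with equality if }0<V_w(M)<\infty.\tag{9}$$

To see that $\phi_w$ is a scale, suppose $0<s<t$ and $\phi_w(s)=\phi_w(t)$. Take any $M$ with $v=V_w(M)<\infty$. If $v<t$, then $U(M)\le\phi_w(t)$ by definition. If $v\ge t$, then (9) gives $U(\frac svM)=\phi_w(s)=U(\frac tvM)$, and (b) gives $U(M)=\phi_w(s)$. Hence $\phi_w(\infty)=\phi_w(s)$.

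Write $b_w=\phi_w(\infty)>w$. By (6), $b_w=\sup\{U(M):W(M)\le w\}$.

**Part 4: The remaining levels.**

Call $c\ge0$ *flat* if $U(M)>c$ for some $M$, and $c$ lies in no interval $[w,b_w)$ with $w$ graded. A flat number is not graded. For flat $c$,
$$U(M)>c\iff W(M)>c .$$
Indeed, if $W(M)\le c<U(M)$, then $w=W(M)$ is graded and $c\in[w,b_w)$, a contradiction.

Put $V_c(M)=\infty$ if $U(M)>c$, and $V_c(M)=0$ otherwise. This function is nondecreasing in $\preceq$, linear by (c), and lower semicontinuous by Axiom 4.4. By Lemma B.2 it extends to a value.

Let $\phi_c$ be the scale that equals $c$ on $(0,\infty]$. Then (6) and the inequality in (9) hold with $c$ in place of $w$.

**Part 5: Assembling the hierarchy.**

Let $J$ be the set of graded and flat numbers in their usual order, and let $i<j$ belong to $J$. If $V_j(M)>0$, then (6) gives $W(M)\ge j>i$, and so $V_i(M)=\infty$. This is (H1) for finite sanitizers.

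Since $\phi_j(t)\ge j$ for $t>0$, (H2) follows once we show $\phi_i(\infty)\le j$.

- If $i$ is flat, then $\phi_i(\infty)=i<j$.
- If $i$ is graded and $j$ is flat, then $j\notin[i,b_i)$, so $b_i\le j$.
- If both are graded, take $R$ with $W(R)=j$. Then $V_i(tR)=\infty$, so $b_i\le U(tR)$ by (9). Let $t\downarrow0$.

By (9), $\sup_j\phi_j(V_j(M))\le U(M)$. For the reverse inequality, let $0\le c<U(M)$. If $c$ is flat, then $\phi_c(V_c(M))=c$. Otherwise $c\in[w,b_w)$ for some graded $w$, and $V_w(M)>0$ by (8). Then $\phi_w(V_w(M))$ equals $U(M)$ or $b_w$, and both exceed $c$. So the supremum is at least $c$ in either case. This proves (2) for finite $M$.

**Part 6: Sanitizers with infinitely many outputs.**

Both $U$ and every $\phi_j\circ V_j$ satisfy (1). Taking the supremum over truncations therefore extends (2) to all $M$.

If $V_j(M)>0$, then $V_j(M^{[k]})>0$ for some $k$. Hence $V_i(M)\ge V_i(M^{[k]})=\infty$ for all $i<j$, and (H1) holds for all $M$. ∎

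### C.3 Proof of Corollary 6.4

**Proof of (i).** Write $V_j=V_{A_j}$, and set
$$q(x)=\sup\{\phi_j(\infty):g_{A_j}(x)=\infty\}.$$
The two stated properties of $q$ follow from the homogeneity and subadditivity of $g_{A_j}$.

If $0<V_j(M)<\infty$, then by (H1) all lower values are infinite and all higher ones are zero. So $j$ is unique, and (H2) gives $U(M)=\phi_j(V_j(M))$.

Otherwise every $V_j(M)$ is $0$ or $\infty$. Since $M$ is finite, $V_j(M)=\infty$ exactly when $g_{A_j}$ is infinite on some column. Then (2) reads $U(M)=\max_\omega q(x_\omega)$.

**Proof of (ii).** By (1), it suffices to prove the equivalence for finite $M$. Use the hierarchy built in C.2. If no finite $M$ has $U(M)>c$, take $V=0$ and $v=0$. If $c$ is flat, take $V=V_c$ and $v=0$.

Otherwise $c\in[w,b_w)$ for some graded $w$. Part 5 and (9) show that $U(M)>c$ if and only if $\phi_w(V_w(M))>c$. Take $V=V_w$ and $v=\max\{t:\phi_w(t)\le c\}$. The maximum exists by left-continuity, and it is finite because $b_w>c$. ∎

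## D. PROOF OF THEOREM 6.5

Again $U=\mu-\mu(\bot)$.

**Proof of (i).** Assume Axioms 4.3 and 4.4. Let $X$ and $Z$ be mixtures of finite sanitizers, of total weight at most 1. Merging the columns of $Z$ as in the proof of (S) expresses $U(X\oplus Z)-U(X)$ as a sum of terms $G(x,y)$ that depend only on $Z$. Taking $X$ of weight zero shows that this sum equals $U(Z)$.

Hence $t\mapsto U(tM)$ is additive and nondecreasing on $[0,1]$, so it equals $tU(M)$. It follows that $U$ is linear on finite sanitizers. By Lemma B.2 and (1), $U$ is a value. It is finite, so Lemma B.1(iii) with $\kappa=-\mu(\bot)$ gives the required decision maker.

Conversely, errors bounded below give a finite value $V$, and $\mu=\mu(\bot)+V$. Lemma B.1 gives Axiom 4.4. It also gives Axiom 4.3 with $G=\Delta$, which is finite on the pairs that occur.

**Proof of (ii).** Assume the stated conditions. With Axiom 4.6 in place of Axiom 4.5, the proof of (S) shows that $U(X)=U(Y)$ implies $U(X\oplus Z)=U(Y\oplus Z)$.

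Suppose $U(X)\le U(Y)$. By the intermediate value theorem, $U(rY)=U(X)$ for some $r\in[0,1]$. Reading $rY$ as $Y$ with its coefficients multiplied by $r$, we get
$$U(X\oplus Z)=U(rY\oplus Z)\le U(Y\oplus Z).$$
So (S) holds, and all of Appendix C.2 applies.

Continuity at $t=0$ gives $W=0$. If $U=0$, take $V=0$ and $\phi=0$. Otherwise, by (1), $U$ is positive on some finite sanitizer. Then $0$ is the only graded number, $b_0=U(\mathrm{Id})>0$, and no number is flat. Thus $U=\phi_0\circ V_0$.

Put $v^*=V_0(\mathrm{Id})>0$. If $v^*=\infty$, then $U(t\,\mathrm{Id})=b_0$ for all $t>0$, which contradicts continuity at $t=0$. So $v^*$ is finite, and by Lemma B.1(iii) the errors can be taken bounded below. The identity $\phi_0(tv^*)=U(t\,\mathrm{Id})$ shows that $\phi_0$ is continuous on $[0,v^*]$. It is constant on $[v^*,\infty]$, because $\phi_0(v^*)=U(\mathrm{Id})=b_0$. This proves (3).

Conversely, (3) is a hierarchy with one level. Theorem 6.3 gives Axioms 4.4 and 4.5, and hence Axiom 4.6. Since $V$ is finite, $U(tM)=\phi(tV(M))$ is continuous in $t$.

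**Proof of (iii).** On a finite domain, Axiom 4.2 implies both Axiom 4.4 and the continuity of $t\mapsto\mu(tM)$. So (ii) gives (3). Conversely, if (3) holds, then $V$ is continuous in $d^*$ by Theorem 5.2, and so is $\phi\circ V$. Axiom 4.6 follows from (ii). ∎
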